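# Window-One Anderson Acceleration with Alternating Mixing: Optimal Rates and Lower Bounds for Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson acceleration with window $m$ builds each iterate from the previous $m+1$. Li and Li (2020) proposed reaching the optimal rate $O(\sqrt\kappa\ln\frac1\epsilon)$ by prescribing its mixing parameters in advance, under a hypothesis that is guaranteed only for $m=0$. We study the unmodified method with $m=1$, step size $\lambda$ and mixing parameters $\theta,1,\theta,1,\dots$, where $\theta\in(0,1)$. All results concern $L$-smooth strongly convex quadratics with condition number $\kappa$, in exact arithmetic.

Let $\lambda L$ be below a constant depending on $\theta$, and allow any two starting points that satisfy a nondegeneracy condition. We prove that the worst-case asymptotic convergence factor is $1-\Omega(1/\sqrt\kappa)$ **if and only if $\theta=1/3$ and $\lambda L=O(1/\sqrt\kappa)$**. For $\theta=1/3$ and longer steps in this range, the factor is $1-\Theta(1/(\lambda L\kappa))$. The lower bounds use examples in dimensions two and three.

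From the standard one-point start, $\theta=1/2$ is also special. If $\lambda L$ is polynomially small in $\epsilon/\kappa$, then $2\lceil\sqrt\kappa\ln\frac4\epsilon\rceil$ iterations suffice, and only crude bounds on the spectrum are needed.

## 1 Introduction

A basic test for any acceleration technique is the quadratic problem

$$\min_{x\in\mathbb R^d} f(x)=\tfrac12(x-x^*)^TA(x-x^*),\qquad \mu I\preceq A\preceq LI,\qquad \kappa=L/\mu. \tag{1}$$

Gradient descent needs $O(\kappa\ln\frac1\epsilon)$ iterations, whereas the optimal order is $\sqrt\kappa\ln\frac1\epsilon$ (Nesterov, 2004). Anderson acceleration (Anderson, 1965) attains the optimal order with an unlimited window, because it is then essentially GMRES (Walker and Ni, 2011). In practice the window $m$ is small.

Li and Li (2020) suggested compensating for a small window with a predetermined schedule of mixing parameters, namely the reciprocals of the Chebyshev nodes. Their Theorem 1 states the optimal rate for $m\le k$, where $k$ is defined by a componentwise condition on projections that arise during the run. The only bound given on $k$ is $k\ge0$, and for $m=0$ no iterates are combined. When the spectrum is known only to lie in $[\delta,B\delta]$, their guessing algorithm adds $O(\sqrt\kappa(\ln\kappa\ln B)^2)$ iterations.

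We ask what a predetermined schedule can achieve for the smallest nontrivial window. Algorithm 1 is their Algorithm 1 with $m=1$ and the simplest nonconstant schedule.

> **Algorithm 1: Anderson Acceleration(1) with alternating mixing**
>
> **input:** $x_0$, $\lambda>0$, $\theta\in(0,1)$. Write $r_t=\nabla f(x_t)$.
>
> 1. $x_1=x_0-\lambda r_0$.
> 2. For $t=1,2,\dots$:
>    - Let $\beta_t=\theta$ if $t$ is odd and $\beta_t=1$ if $t$ is even.
>    - Choose $\gamma$ to minimize the norm of $\bar r_t=r_t+\gamma(r_t-r_{t-1})$.
>    - Set $x_{t+1}=x_t+\gamma(x_t-x_{t-1})-\beta_t\lambda\bar r_t$.

We call Line 1 the *standard start*. To test whether acceleration survives an arbitrary history, we also allow other choices of $x_1$.

**Definition 1.** A start $(x_0,x_1)$ is *admissible* if $\langle\bar r_1,A\bar r_1\rangle\le4L(\|r_1\|^2-\|\bar r_1\|^2)$.

Thus the first least-squares step must gain at least about as much as a gradient step of size $1/(8L)$ from its result would. The standard start is admissible when $\lambda L$ is below an absolute constant (Lemma 1).

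### 1.1 Our Contributions

All statements concern problem (1), window one and exact arithmetic.

1. For $\theta=1/3$, $\lambda L$ below an absolute constant and any admissible start, we prove the iteration bound
$$O\Big((\sqrt\kappa+\lambda L\kappa)\ln\tfrac1\epsilon+(\kappa\ln\tfrac1\epsilon)^{2/3}\Big)$$
(Theorem 1). The schedule has no restarts and does not depend on $\epsilon$.

2. We prove lower bounds for $\lambda L$ below a constant depending on $\theta$ (Theorem 2). Every fixed $\theta\ne1/3$ needs $\Omega(\kappa\ln\frac1\epsilon)$ iterations, and for $\theta=1/3$ the term $\lambda L\kappa$ cannot be improved. For $\theta<1/3$ the example uses the standard start. For $\theta\ge1/3$ it uses an admissible two-point start.

3. For $\theta=1/2$, the standard start and $\lambda L\le(\epsilon/\kappa)^{O(1)}$, we prove the bound $2\lceil\sqrt\kappa\ln\frac4\epsilon\rceil$ (Theorem 3). For $m=1$, this different schedule gives the rate sought by Li and Li, without their hypothesis and without the cost of guessing.

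### 1.2 Related Work

For constant mixing, Toth and Kelley (2015) showed that Anderson acceleration retains the rate of a linear contraction. Garner, Lerman and Zhang (2023) proved a strict improvement for symmetric iterations, apart from one case in which window one can be as slow as gradient descent. De Sterck, He and Krzysik (2021) derived residual recurrences and one-step bounds for window one. Lerman and Zhang (2026) gave linear fixed-point problems on which a fixed window yields no square-root speed-up.

Chen and Vuik (2022) choose the mixing parameter adaptively, using extra evaluations. Wei, Bao and Liu (2022) recover the conjugate residual method by modifying the stored history. We know of no published accelerated rate for the unmodified window-one method with a predetermined schedule and no hypothesis on the run. Our bounds concern that method; they do not improve on conjugate gradients as a linear solver.

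Several tools below are classical. Our limiting recurrence involves the conjugate gradient coefficients of Hestenes and Stiefel (1952) and Dai and Yuan (1999). Crowder and Wolfe (1972) and Powell (1976) observed that conjugate gradients can deteriorate after a nonstandard start. The proof of (11) uses the Cayley transform, as in Peaceman and Rachford (1955). Theorem 3 adapts the analysis of perturbed Lanczos recurrences by Paige (1980) and Greenbaum (1989), and we reprove what we need.

## 2 Two Iterations as One Step

In this section, we reduce two consecutive iterations to one line search. In all proofs we scale $L=1$, so $\mu=1/\kappa$. The constants $c$, $C$ and those in $O(\cdot)$ are absolute unless stated otherwise. For $\lambda\le1$,

$$r_{t+1}=(I-\beta_t\lambda A)\bar r_t,\qquad \|r_{t+1}\|\le\|\bar r_t\|\le\|r_t\|. \tag{2}$$

The *state* at an odd time $t$ is $(u,e)$, where $u=\bar r_t$, $r=r_t$ and $e=u-r$. The least-squares condition gives $u\perp e$. Define

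$$h=\langle u,Au\rangle,\quad n=\|e\|^2,\quad a=\sqrt{\frac hn},\quad b=\frac{\langle Au,e\rangle}{\sqrt{hn}},\quad \Phi=-\frac{\langle Au,r\rangle}{n}=a(b-a). \tag{3}$$

If $u=0$, all later residuals vanish, and we put $a=b=0$. Admissibility means $a\le2$ in the first state. Since $|b|\le1$, we have $\Phi\le a-a^2$. Hence $\Phi\le\frac14$, and $\Phi\ge-2$ implies $a\le2$.

A subscript $k$ on a state quantity refers to time $2k-1$, and a superscript $+$ refers to the next state. Write $r'=r_{t+1}$ and $u'=\bar r_{t+1}$. Two iterations give

$$\begin{aligned}
r'&=u-\theta\lambda Au, & D&=r'-r=e-\theta\lambda Au, & u'&=r'+\lambda\sigma D,\\
p&=\sigma D-Au', & r^+&=u'-\lambda Au'=r'+\lambda p, & e^+&=\alpha p,\quad u^+=r^++e^+.
\end{aligned} \tag{4}$$

The scalars $\sigma,\alpha$ are determined by $u'\perp D$ and $u^+\perp p$. As $u\perp e$, the first condition reads

$$\sigma\|D\|^2=\theta\,(h+\langle Au,D\rangle). \tag{5}$$

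**Lemma 1.** *Let $\lambda\le c$, $u\ne0$ and $a\le2$. Put $s=\theta(a+b)$. Then*

$$r^+=u+O(\lambda\sqrt h),\qquad \|r^+\|^2=\|u\|^2+O(\lambda h), \tag{6}$$

$$p=sa\,e-Au+O(\lambda\sqrt h),\qquad \|p\|^2=O(h),\qquad \alpha\|p\|^2=(1+O(\lambda))h, \tag{7}$$

$$\Phi^+=s(b-s)+O(\lambda). \tag{8}$$

*For the standard start, the same formulas with $s=0$ describe the passage from $u=r_0$ to the first state. In particular, that start is admissible.*

*Proof.* By homogeneity let $h=1$, so $\|Au\|\le1$ and $\|e\|\ge\frac12$. Hats denote unit vectors. By (5), $\sigma D=s'\hat D$ with
$$s'=\theta\big(\|D\|^{-1}+\langle Au,\hat D\rangle\big)=s+O(\lambda),\qquad \hat D=\hat e+O(\lambda).$$
Hence $u'-u$ and $r^+-u$ are $O(\lambda)$, and $p=s\hat e-Au+O(\lambda)$ is bounded. Since $u'\perp D$,
$$\pi:=\alpha\|p\|^2=-\langle r^+,p\rangle=\langle u',Au'\rangle+\lambda\langle Au',p\rangle=1+O(\lambda).$$
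This proves (7). Next, $r^+-u=\lambda(p-\theta Au)$ and $\langle u,p\rangle=-\sigma\theta\lambda-\langle Au,u'\rangle=O(1)$, which gives (6).

Put $b'=\langle Au',\hat D\rangle=b+O(\lambda)$. From $u^+\perp p$ and $u^+=u'-\lambda Au'+\alpha p$,
$$\langle u^+,Au'\rangle=s'\langle u^+,\hat D\rangle=-\lambda s'b'-\alpha s'(b'-s').$$
As $n^+=\alpha\pi$, we obtain the exact identity

$$\Phi^+=\frac{s'(b'-s')}{\pi}+\lambda\frac{s'b'}{n^+}+\lambda\frac{\langle Au^+,Au'\rangle}{n^+}. \tag{9}$$

Here $1/n^+=\|p\|^2/\pi^2=O(1)$ and $\|Au^+\|\le O(1)+\sqrt{n^+}$, so (8) follows.

For the standard start, repeat the argument with $r'=u'=u=r_0$, $\sigma D=0$ and $p=-Ar_0$. Then $\Phi_1=O(\lambda)\ge-2$. $\square$

**Remark.** The coefficient of $e$ in (7) is $\theta\big(h/n+\langle Au,e\rangle/n\big)$. This is $\theta$ times the sum of the Dai–Yuan and Hestenes–Stiefel coefficients, in their conjugate residual form. So as $\lambda\to0$, the choice $\theta=\frac12$ reproduces the conjugate residual method from the standard start. The choice $\theta=\frac13$ gives a different method.

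## 3 The Critical Schedule

In this section, we prove that $\theta=1/3$ accelerates from every admissible start. Let $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.

**Theorem 1.** *Let $\theta=1/3$ and $\lambda L\le c$, and let the start be admissible. For every $\epsilon\in(0,\frac12]$, Algorithm 1 on problem (1) reaches $\|r_t\|\le\epsilon\|r_1\|$ within*

$$O\Big((\sqrt\kappa+\lambda L\kappa)\ln\tfrac1\epsilon+(\kappa\ln\tfrac1\epsilon)^{2/3}\Big) \tag{10}$$

*iterations. Moreover,*

$$\limsup_{K\to\infty}\|r_{2K+1}\|^{1/K}\le\rho+O(\kappa^{1/4}\lambda L). \tag{11}$$

**Remark.** Shortening the step improves the bound. As $\lambda\to0$, two iterations asymptotically do at least as well as the Chebyshev factor $\rho$, although the mixing parameters involve neither $\mu$ nor $L$.

*Proof of Theorem 1.* With $s=(a+b)/3$ we have $s(b-s)=(2b^2+ab-a^2)/9\ge-a^2/8$. By (8), $a\le2$ implies $\Phi^+\ge-2$ and hence $a^+\le2$. So Lemma 1 applies to every nonzero state.

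Define the *defect* $\eta=b-2a$. The value $1/3$ is special because the increment of $\Phi$ becomes a square:

$$s(b-s)-a(b-a)=\tfrac29\eta^2. \tag{12}$$

Since $\Phi$ is bounded, (8) and (12) already give $\sum_{k\le K}\eta_k^2=O(1+K\lambda)$. The tight bound needs the following refinement, proved in Appendix A.1.

**Lemma 2.** *If $u_1,\dots,u_K\ne0$, then $\sum_{k\le K}\eta_k^2=O(1+K\lambda^2)$.*

We now show that a small defect forces fast convergence. Write $\|w\|_A^2=\langle w,Aw\rangle$. As $u+r=2u-e$ and $u\perp e$,
$$4\mu\|u\|^2\le\|u+r\|_A^2=\|r\|_A^2-h-2\eta\sqrt{hn}.$$
We have $\sqrt h\le2\sqrt n$ and $\|r\|_A\le3\sqrt n$. Divide by $\|r\|_A+\sqrt h$ and use (6) to get

$$\frac45\,\frac{\mu\|u\|^2}{\sqrt n}\le\|r\|_A-\|r^+\|_A+(2|\eta|+C\lambda)\sqrt n. \tag{13}$$

Let $K$ be the number of states with $\|u_k\|>\epsilon\|r_1\|$. It is finite by (2). Split these states into $N=\lceil\log_2\frac1\epsilon\rceil$ consecutive phases, according to the interval $(2^{-i},2^{1-i}]$ that contains $\|u_k\|/\|r_1\|$.

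Fix a phase, discard its first state, and suppose $\ell\ge2$ states remain. After rescaling, $\|u_k\|\ge\frac12$ and $\sum n_k\le1$ over these states, by (2). One of the first $\lceil\ell/2\rceil$ of them has $n_k\le2/\ell$, and hence $\|r\|_A\le3\sqrt{2/\ell}$.

Sum (13) from that state to the end of the phase. There are at least $\ell/2$ terms, so convexity gives $\sum n_k^{-1/2}\ge(\ell/2)^{3/2}$. By the Cauchy–Schwarz inequality,
$$\mu\ell^{3/2}\le C\big(\ell^{-1/2}+\sqrt E\big),\qquad E=\sum_{k\in\text{phase}}(\eta_k^2+\lambda^2).$$
Thus $\ell=O(\sqrt\kappa+\kappa^{2/3}E^{1/3})$. Summing over the phases with Hölder's inequality and Lemma 2 gives
$$K\le C\Big(N\sqrt\kappa+(\kappa N)^{2/3}(1+K\lambda^2)^{1/3}\Big).$$
Therefore $K=O\big(N\sqrt\kappa+(\kappa N)^{2/3}+\lambda\kappa N\big)$. As $\|r_{2K+2}\|\le\epsilon\|r_1\|$, this proves (10).

For (11), we may assume that no state vanishes. Put $g=\sqrt\mu$ and $\|w\|_V^2=\langle w,(A+gI)w\rangle$. From $\langle u,r\rangle=\|u\|^2$ and (3),
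$$\|u\|_V^2=\langle u,(gI-A)r\rangle-\eta\sqrt{hn}.$$
Every $\xi\in[\mu,1]$ satisfies $|g-\xi|\le\rho(g+\xi)$. Also $\sqrt h\le\|u\|_V$ and $\sqrt n\le\|r\|\le\kappa^{1/4}\|r\|_V$. With (6), these give
$$\|r^+\|_V\le(1+C\lambda)\|u\|_V\le(1+C\lambda)(\rho+\kappa^{1/4}|\eta|)\|r\|_V.$$
By Lemma 2, $\limsup_K\frac1K\sum_{k\le K}|\eta_k|=O(\lambda)$. The arithmetic–geometric mean inequality now yields (11). $\square$

## 4 Lower Bounds

In this section, we show that both the value $1/3$ and the short step are necessary.

**Theorem 2.** *For each $\theta\in(0,1)$ there are $c_\theta,C_\theta>0$ such that the following hold whenever $\lambda L\le c_\theta$.*

*(a) If $\theta<1/3$ and $\kappa\ge2C_\theta$, there is a problem (1) with $d=2$ and a standard start such that $\|r_{t+2}\|\ge(1-C_\theta/\kappa)\|r_t\|>0$ for all odd $t$.*

*(b) If $\theta\ge1/3$, put $\Delta=3\theta-1+\lambda L$. If $\kappa\Delta^2\ge C_\theta$, there is a problem (1) with $d=3$ and an admissible start such that $\|r_{t+2}\|\ge\big(1-\frac{100}{\kappa\Delta}\big)\|r_t\|>0$ for all odd $t$.*

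The *worst-case factor* is the supremum of $\limsup_t\|r_t\|^{1/t}$ over all problems (1) and all admissible starts. Taking $c_{1/3}\le c$, Theorems 1 and 2 give the following.

**Corollary 1.** *Fix $\theta\in(0,1)$, and let $\lambda L\le c_\theta$ depend on $\kappa$. As $\kappa\to\infty$, the worst-case factor is $1-\Omega(1/\sqrt\kappa)$ if and only if $\theta=1/3$ and $\lambda L=O(1/\sqrt\kappa)$. For $\theta=1/3$ and $C/\sqrt\kappa\le\lambda L\le c_{1/3}$, it is $1-\Theta(1/(\lambda L\kappa))$.*

We prove part (b) here and part (a) in Appendix A.2.

*Proof of Theorem 2(b).* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and let $A=\mathrm{diag}(\mu,\mu,1)$. We construct a state that two iterations reproduce up to an isometry and a factor
$$\varrho\in\mathcal I=[1-100\mu/\Delta,\,1].$$
Taking $c_\theta$ small and $C_\theta$ large makes $\lambda$, $\mu/\Delta$, $(1-\varrho)/\Delta$ and $(1-\varrho)^2/\mu$ as small as we wish, uniformly on $\mathcal I$. The notation $o(1)$ refers to this limit. Note that $\Delta\le3$.

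*Step 1: constant coefficients.* Treat $\sigma,\alpha$ in (4) as given. For an eigenvalue $\xi$, put
$$w_1=1-\theta\lambda\xi,\qquad w_2=1-\lambda\xi,\qquad S=(\alpha+\lambda)(w_1+\theta\lambda\sigma w_2).$$
On that eigenspace, (4) reads
$$p=\sigma w_2e-\frac{\xi S}{\alpha+\lambda}u,\qquad u^+=w_1u+(\alpha+\lambda)p,\qquad e^+=\alpha p.$$
If $z\neq0$ is a root of

$$\chi_\xi(z)=(z-w_1)(z-\sigma\alpha w_2)+\xi Sz, \tag{14}$$

then substitution shows that this map multiplies the following pair by $z$:

$$u=1,\qquad e=\frac{\alpha}{\alpha+\lambda}\Big(1-\frac{w_1}{z}\Big). \tag{15}$$

Choose $\sigma,\alpha$ so that $\sigma\alpha w_1w_2=\varrho^2$ at $\xi=\mu$, and $\chi_1(-\varrho)=0$. At $(\lambda,\mu,\varrho)=(0,0,1)$ these equations reduce to $\sigma\alpha=1$ and $4-\alpha=0$. By the implicit function theorem, they have a smooth solution near $(\sigma,\alpha)=(\frac14,4)$.

*Step 2: the small eigenvalue.* We have $\chi_\mu(w_1)=\mu Sw_1=(4+o(1))\mu$ and $\chi_\mu'(w_1)=O(\mu+1-\varrho)$. So the discriminant $\chi_\mu'(w_1)^2-4\chi_\mu(w_1)$ is negative. The roots are conjugate and have modulus $\varrho$.

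Let $z$ be one of them, let $e_\mu$ be given by (15), and put $D_\mu=e_\mu-\theta\lambda\mu$. Since $|z-w_1|^2=\mu Sw_1$,

$$|e_\mu|^2=(4+o(1))\mu,\qquad \operatorname{Re}e_\mu=\frac{\alpha}{\alpha+\lambda}\cdot\frac{\varrho^2-w_1^2+\mu Sw_1}{2\varrho^2}. \tag{16}$$

Hence
$$N_\mu:=\sigma|D_\mu|^2-\theta\mu(1+\operatorname{Re}D_\mu)=(1-\theta+o(1))\mu\in(0,\mu).$$

*Step 3: the large eigenvalue.* Let $e_L=2+o(1)$ be given by (15) with $\xi=1$ and root $-\varrho$. Put
$$D_L=e_L-\theta\lambda,\qquad N_L=\theta(1+D_L)-\sigma D_L^2=3\theta-1+o(1).$$
We claim that $N_L\ge\Delta/10$. This is clear for $\theta>1/3$.

For $\theta=1/3$, expand at $\mu=0$, $\varrho=1$. Up to $O(\lambda^2)$,
$$\alpha=4-\tfrac83\lambda,\qquad D_L=2-\tfrac76\lambda,\qquad \sigma D_L^2=1-\tfrac12\lambda.$$
By smoothness, $N_L=\lambda/9+O(\lambda^2+\mu+1-\varrho)$. This is at least $\lambda/10=\Delta/10$.

*Step 4: the least-squares conditions.* Set $M=N_\mu/N_L\in(0,10\mu/\Delta)$ and
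$$u=(1,\sqrt M),\qquad e=(e_\mu,\sqrt M\,e_L).$$
Equation (5) is $N_\mu-MN_L=0$, so it holds.

The quantity $\langle u,e\rangle=\operatorname{Re}e_\mu+Me_L$ is continuous in $\varrho$, and it is positive at $\varrho=1$ by (16). At the left end of $\mathcal I$ we have $\mu\le0.03(1-\varrho)$. There (16) gives $\operatorname{Re}e_\mu\le-\frac12(1-\varrho)$, while $Me_L\le0.3(1-\varrho)$. So some $\varrho\in\mathcal I$ gives $u\perp e$, and we fix it.

Let $\Omega$ multiply $\mathbb C$ by $z$ and $\mathbb R$ by $-\varrho$. It commutes with $A$ and is $\varrho$ times an isometry. With our coefficients, $(u^+,e^+)=(\Omega u,\Omega e)$. Thus $u^+\perp e^+$, that is, $u^+\perp p$. So $\sigma,\alpha$ are the coefficients that Algorithm 1 chooses, and the same holds in every later state.

Start from $r_1=u-e$ and $r_0=u-2e$, so that $\bar r_1=u$. This start is admissible, because $h=\mu+M$ and $n=(4+o(1))(\mu+M)$. Finally, $\|r_{t+2}\|=\varrho\|r_t\|$ for all odd $t$. $\square$

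## 5 Acceleration without Guessing

In this section, we remove the term $(\kappa\ln\frac1\epsilon)^{2/3}$ from (10). We use $\theta=1/2$, which requires the standard start, and we let the step depend on the target accuracy.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\epsilon\in(0,\frac12]$, $\theta=1/2$ and $\lambda L\le(\epsilon/\kappa)^{C_0}$. Then Algorithm 1 on problem (1), with the standard start, satisfies $\|r_t\|\le\epsilon\|r_0\|$ for all $t\ge2\lceil\sqrt\kappa\ln\frac4\epsilon\rceil$.*

The proof is in Appendix A.3.

**Remark.** Suppose we know only that the spectrum lies in $[\delta,B\delta]$. Then $\lambda=(\epsilon/B)^{C_0}/(B\delta)$ satisfies the hypothesis with the true $L$ and $\kappa$. So $B$ affects the step size but not the iteration bound. By Theorem 2(b), Theorem 3 does not extend to all admissible starts.

## 6 Conclusion

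On quadratics, a predetermined schedule with two values accelerates Anderson's method with window one. Among the short-step schedules $\theta,1,\theta,1,\dots$ with fixed $\theta\in(0,1)$, only $\theta=1/3$ does so from every admissible start. For it we found the order of the step size at which asymptotic acceleration is lost.

We do not know whether the last term of (10) is necessary, or whether Theorem 2(b) has an asymptotic counterpart for the standard start. Larger windows, nonquadratic functions and rounding errors are outside our results.

## A Missing Proofs

### A.1 Proof of Lemma 2

We show that the first-order error in (8) is a telescoping term plus a nonnegative term, up to errors controlled by the defect. For each state define
$$R=\frac{\langle e,Ae\rangle}{n},\qquad Y=\frac{\|Au\|^2}{n},\qquad Z=\frac{\langle Au,Ar\rangle}{n},\qquad \Xi=a^2R+\tfrac13Z+\tfrac23Y.$$
These quantities are scale invariant. Since $a\le2$, they are bounded by absolute constants, as are $\Phi$ and $\eta$.

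Fix a state, scale $h=1$, and use the notation from the proof of Lemma 1. Put $v=Au$ and $y=\|v\|^2-b^2\in[0,1]$. Let $\approx$ mean equality up to $O(|\eta|+|\eta^+|+\lambda)$.

We have $s=a+\eta/3$ and $\Phi=a^2+a\eta$. With (8) and (12), this gives $\Phi^+\approx\Phi\approx a^2$ and $(a^+)^2\approx a^2$. Furthermore,
$$p\approx a\hat e-v,\qquad \frac{u'-u}{\lambda}\approx a\hat e-\frac v3,\qquad \|v\|^2\approx4a^2+y,$$
$$Y\approx a^2(4a^2+y),\qquad \frac1{n^+}\approx\|p\|^2\approx a^2+y.$$

We now expand (9). The formula for $\pi$ gives
$$\frac{\pi-1}{\lambda}\approx2\Big\langle v,a\hat e-\frac v3\Big\rangle+\langle v,a\hat e-v\rangle\approx-\tfrac23a^2-\tfrac53y.$$
Next, $\hat D=\hat e-\frac13\lambda a(v-b\hat e)+O(\lambda^2)$ and $a\langle Av,\hat e\rangle=Y-Z$. Therefore
$$\frac{a(b'-b)}{\lambda}\approx-\tfrac13a^2y+a^2R-\tfrac13(Y-Z).$$
Since $b-2s=\eta/3$, the change from $s$ to $s'$ is negligible:
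$$s'(b'-s')=s(b-s)+a(b'-b)+O(\lambda|\eta|+\lambda^2).$$

Let $G=(\Phi^+-\Phi-\frac29\eta^2)/\lambda$. Substituting into (9) and using (12),
$$\begin{aligned}
G&\approx\Big[-\tfrac13a^2y+a^2R-\tfrac13(Y-Z)\Big]+a^2\big(\tfrac23a^2+\tfrac53y\big)+2a^2(a^2+y)+Z^+\\
&\approx\tfrac43a^4+3a^2y+a^2R+\tfrac13Z+Z^+.
\end{aligned}$$
It follows that

$$G+\Xi^+-\Xi\approx\tfrac43a^4+3a^2y+a^2R^++\tfrac23(2Z^++Y^+)-\tfrac23Y. \tag{17}$$

Expanding $e^+=u^+-r^+$ gives
$$R^+=(a^+)^2+2\Phi^++\frac{\|r^+\|_A^2}{n^+}\approx4a^2+y.$$
Put $W=\|A(u^++r^+)\|^2/n^+$. Then
$$2Z^++Y^+=W-\frac{\|Ar^+\|^2}{n^+}\approx W-(4a^2+y)(a^2+y).$$
In (17), the coefficient of $a^4$ is now $\frac43+4-\frac83-\frac83=0$, and that of $a^2y$ is $3+1-\frac{10}3-\frac23=0$. What remains is $\frac23(W-y^2)$. By the Cauchy–Schwarz inequality,
$$W\ge\frac{\langle A(u^++r^+),e^+\rangle^2}{(n^+)^2}=\Big((a^+)^2-\frac{\|r^+\|_A^2}{n^+}\Big)^2\approx y^2.$$

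So the bounded quantity $\Psi=\Phi+\lambda\Xi$ satisfies
$$\Psi^+-\Psi\ge\tfrac29\eta^2-C\lambda(|\eta|+|\eta^+|+\lambda).$$
Sum over $k\le K$ and use $2C\lambda|\eta|\le\frac19\eta^2+9C^2\lambda^2$. This proves the lemma. $\square$

### A.2 Proof of Theorem 2(a)

Let $A=\mathrm{diag}(\mu,1)$ and $r_0=(1,\sqrt\mu)$. Up to scaling, write a state as
$$u=(1,\sqrt\mu\,z),\qquad e=\frac{\sqrt\mu\,z}{y}(-\sqrt\mu\,z,\,1),$$
and put $\omega=1/(1+z^2)$.

Since $\theta<1/3$, we can fix $\tau\in(0,\frac14)$ such that
$$\bar y:=\tau+\frac{\theta+2\tau}{1-\theta}<\frac12.$$
Fix $N$ with $\theta^N\le\tau$, and let $M=(4/\theta)^{N+1}/\sqrt\tau$. Consider the compact set
$$\mathcal R=\{(z,y):\ |z|\le M,\ \theta\le y\le1-\omega\}.$$
On $\mathcal R$, $z$ is bounded away from zero and $a^2\le y^2/(1-\omega)\le1$. The number $y^*=\theta(1+y)+(1-\theta)\omega$ satisfies
$$y^*>\max(\theta,\omega),\qquad y^*\le2\theta+(1-2\theta)\omega\le1-\theta/3.$$

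Let $o(1)$ refer to $(\lambda,\mu)\to(0,0)$, uniformly in a fixed small neighborhood of $\mathcal R$. By (7),
$$\frac{p}{\sqrt\mu}=\Big(0,\,-\frac{1+z^2}{z}(1-y^*)\Big)+o(1).$$
As $h=\mu(1+z^2)$, we get $e^+/\sqrt\mu=\big(0,\,-z/(1-y^*)\big)+o(1)$. With (6),

$$y^+=y^*+o(1),\qquad z^+=-\frac{y^*}{1-y^*}\,z+o(1). \tag{18}$$

Consider (18) without its error terms. The inequality $y^*>\omega$ is equivalent to $z^2y^*/(1-y^*)>1$. Hence $(z^+)^2>y^+/(1-y^+)$, which means $y^+<1-\omega^+$. Also $y^+>\theta$ and $|z^+|\le(3/\theta)|z|$.

By compactness, the true map therefore satisfies
$$\theta\le y^+\le1-\omega^+,\qquad |z^+|\le(4/\theta)|z|$$
on and near $\mathcal R$, once $\lambda$ and $\mu$ are small. The first state is $(z_1,y_1)=(-1,\frac12)+o(1)$, and $(-1,\frac12)\in\mathcal R$. So later states can leave $\mathcal R$ only through $|z|>M$.

Suppose $k$ is the first index with $|z_k|>M$. The growth bound gives $k>N+2$, and $\omega_j<\tau$ for $k-N\le j<k$. By (18), $y_{j+1}\le\theta y_j+\theta+2\tau$ for these $j$. Hence $y_k\le\bar y<\frac12$. But then (18) gives $|z_k|\le|z_{k-1}|\le M$, a contradiction.

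All states thus stay in or near $\mathcal R$. There $h$ and $n$ are at most $\mu\|u\|^2$ times a constant depending on $\theta$. Now $\|r\|^2=\|u\|^2+n$ and (6) give $\|r^+\|\ge(1-C_\theta\mu)\|r\|$. $\square$

### A.3 Proof of Theorem 3

Scale $\|r_0\|=1$, and put $u_0=r_0$ and $h_0=\langle r_0,Ar_0\rangle$. Let $K$ be the smaller of
$$K_{\max}=1+\lceil\sqrt\kappa\ln(5\sqrt\kappa/\epsilon)\rceil$$
and the first $k$ with $\|u_k\|\le\epsilon/2$. For $k<K$ we have $\mu\epsilon^2/4\le h_k\le1$. All $n_k$ are at most $1$.

We write $\tilde O(\lambda)$ for a quantity of norm at most $(\kappa/\epsilon)^C\lambda$, where $C$ is independent of $C_0$.

*Step 1: a three-term recurrence.* We have $\Phi_1=O(\lambda)$. For $\theta=\frac12$, equation (8) becomes
$$\Phi_{k+1}=\frac{\Phi_k}2+\frac{\Phi_k^2}{4a_k^2}+O(\lambda).$$
Since $a_k^2\ge\mu\epsilon^2/4$ for $1\le k<K$, induction gives $\Phi_k=O(\lambda)$ and $a_k\le2$ for all $k\le K$, provided $C_0$ is large.

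In Lemma 1 we then have $sa=h_k/n_k+O(\lambda)$ and $1/\alpha=(1+O(\lambda))h_k/n_{k+1}=O(1)$. Also $e_{k+1}=u_{k+1}-u_k+O(\lambda)$. Therefore, for $0\le k<K$,

$$Au_k=\frac{h_k}{n_k}(u_k-u_{k-1})+\frac{h_k}{n_{k+1}}(u_k-u_{k+1})+O(\lambda),\qquad \langle u_{k+1},Au_k\rangle=O(\lambda). \tag{19}$$

The first term is omitted when $k=0$.

Define the symmetric tridiagonal $K\times K$ matrix $\mathcal L$, indexed from $0$, by
$$y^T\mathcal Ly=\sum_{k=1}^K\frac{(y_{k-1}-y_k)^2}{n_k},\qquad y_K:=0.$$
Let $H=\mathrm{diag}(h_0,\dots,h_{K-1})$ and $J=H^{1/2}\mathcal LH^{1/2}$. The entries of $J$ are $O(1)$.

The vectors $q_k=A^{1/2}u_k/\sqrt{h_k}$, $k<K$, have unit length. For $1\le j\le K$, let $Q_j=[q_0,\dots,q_{j-1}]$, let $J_j$ be the leading $j\times j$ block of $J$, and let $\iota$ be the last coordinate vector of $\mathbb R^j$. By (19),

$$AQ_j=Q_jJ_j+w_j\iota^T+\tilde O(\lambda),\qquad w_j=-\frac{\sqrt{h_{j-1}}}{n_j}A^{1/2}u_j. \tag{20}$$

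For $j<K$ we have $w_j=J_{j-1,j}q_j$. Inner products of consecutive $q_k$ are $\tilde O(\lambda)$, and so is $q_{j-1}^Tw_j$.

*Step 2: the spectrum of $J$ (Paige's argument).* Write $Q_j^TQ_j=I+U+U^T$, with $U$ strictly upper triangular. Put $F=J_jU-UJ_j$ and $F'=Q_j^Tw_j\iota^T$. Both are upper triangular with diagonal $\tilde O(\lambda)$.

The symmetry of $Q_j^TAQ_j$ and (20) give $F-F^T=F'-F'^T+\tilde O(\lambda)$. Hence $F=F'+\tilde O(\lambda)$. A unit eigenvector $y$ of $J_j$ has $y^TFy=0$, so

$$(w_j^TQ_jy)(\iota^Ty)=\tilde O(\lambda). \tag{21}$$

Let $\tau=\mu/(2K)$. We prove by induction that the spectrum of $J_j$ lies in $[\mu-j\tau,\,1+j\tau]$. For $j=1$, this follows from $J_1=q_0^TAq_0+\tilde O(\lambda)$.

Suppose it holds for some $j<K$, but $J_{j+1}$ has an eigenvalue $\vartheta$ outside its interval. Let $y=(y',y_*)$ be a corresponding unit eigenvector. Then
$$y'=-y_*J_{j-1,j}(J_j-\vartheta I)^{-1}\iota,\qquad \|(J_j-\vartheta I)^{-1}\|\le1/\tau,$$
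so $|y_*|\ge c\tau$. Expanding the inverse in eigenvectors of $J_j$ and applying (21) gives $q_j^TQ_jy'=\tilde O(\lambda)$. Hence $z=Q_{j+1}y$ satisfies $\|z\|\ge|q_j^Tz|\ge c\tau/2$.

By (20) and (21) at $j+1$,
$$\tau\|z\|^2\le|z^T(A-\vartheta I)z|=\tilde O(\lambda).$$
This is impossible for large $C_0$. So the spectrum of $J$ lies in $[\mu/2,\,3/2]$.

*Step 3: the Chebyshev bound.* Put $E_j=\sum_{k=j+1}^Kn_k$. By (2), $E_0\le1$. The inverse of $\mathcal L$ has the quadratic form
$$v^T\mathcal L^{-1}v=\sum_{k=1}^Kn_k(v_0+\dots+v_{k-1})^2.$$

For $j<K$, let $P$ be the degree-$j$ Chebyshev polynomial for $[\mu/2,3/2]$, normalized by $P(0)=1$. On that interval, $|P|\le2\exp(-j/\sqrt\kappa)$. Let $\iota_0$ be the first coordinate vector and $v=P(\mathcal LH)\iota_0$.

The vector $v$ is supported on $\{0,\dots,j\}$. Its entries sum to $1$, because every column of $\mathcal L$ except the last sums to zero. Since $h_0\,\iota_0^TJ^{-1}\iota_0=E_0\le1$,

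$$E_j\le v^T\mathcal L^{-1}v=h_0\,\iota_0^TP(J)J^{-1}P(J)\iota_0\le4\exp(-2j/\sqrt\kappa). \tag{22}$$

If $K=K_{\max}$, then $h_{K-1}/n_K\le J_{K-1,K-1}\le\frac32$ and (22) give
$$\|u_K\|^2\le\kappa h_{K-1}\le\tfrac32\kappa E_{K-1}\le\epsilon^2/4.$$
So $\|u_K\|\le\epsilon/2$ in every case.

Take $j=\lceil\sqrt\kappa\ln\frac4\epsilon\rceil$. If $j\ge K$, then $\|u_j\|\le\epsilon$ by (2). Otherwise, (6) and (22) give
$$\|u_j\|^2=\|u_K\|^2+E_j+O(K\lambda)\le\epsilon^2.$$
Finally, $\|r_t\|\le\|u_j\|$ for all $t\ge2j$. $\square$
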